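# Efficient tomography of dissipative quench dynamics in one and two dimensions

Claude

*Autonomous unpublished manuscript*

**Reconstructing a many-body state from its local reductions avoids the exponential cost of full tomography. Lanyon et al. [1] demonstrated this with trapped ions, and proved that local reductions certify the pure state left by a unitary quench of a spin chain. Real simulators dissipate, and a constant error rate per spin defeats pure-state certificates as the system grows. Existing guarantees for mixed states assume additional structure, usually a Markov property that can fail after an arbitrarily short time. Here we prove that no such assumption is needed. Let a product state of $N$ spins, in one or two dimensions, evolve for any fixed time under an unknown finite-range Lindbladian with noise of any fixed strength. Non-adaptive single-spin measurements then reconstruct the state to trace-norm error $\varepsilon$, with a number of copies and a computation time polynomial in $N/\varepsilon$. On a chain, $(N/\varepsilon)^{2+o(1)}$ copies suffice. The same data certify a noise model against every other state produced in this way. The results hold even beyond mixed-state phase transitions, where conditional correlations extend across the whole system.**

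The certificate of Refs. [1, 2] is a parent Hamiltonian, whose measured energy bounds the fidelity with one pure state. In the 14-spin experiment of Ref. [1] it guaranteed a fidelity of 0.39, where an ideal simulator would have given 0.78. The loss was traced largely to a small amount of mixture on each spin. At larger sizes the fidelity itself vanishes, and the mixed state becomes the object to be characterised. Lanyon et al. pointed to matrix product operators for this purpose, and noted that a general certificate was missing.

Much has since been learned about pure states, including quenches in higher dimensions [3] and shallow circuits [4, 5]. For mixed states, guarantees rest on an entropy condition [6], on invertibility and conditioning of local correlation matrices [7, 8], or on approximate factorisation [9]. The closest results are due to Liu and Wild [10], who assume exponentially decaying conditional mutual information (CMI) on a chain, and to Hu et al. [11], who assume that the preparation can be reversed locally by physical channels.

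Dissipative dynamics does not supply these last two properties. On a chain, an arbitrarily short evolution of a product state can give the CMI an algebraic tail [12, 13]. In the plane there are transitions at finite times after which the CMI does not decay at all [14, 15]. Long-range CMI has in turn been identified as an obstruction to learning from local statistics, because it signals globally different states that look the same locally [16].

We show that two such states cannot both come from a quench. By a *quench state* we mean the result of evolving a product state, pure or mixed, for a fixed time $t$ under a bounded finite-range Lindbladian. The generator may vary in space and time. If the reductions of two quench states to all blocks of side $\ell$ differ by at most $\delta_\ell$ in trace norm, then for $\ell$ above a constant

$$\|\rho-\sigma\|_1\le N\big(e^{C\ell}\delta_\ell+\ell^{-c\ell}\big).\tag{1}$$

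The two generators and initial states may be unrelated. In two dimensions the amplification is exponential only in the perimeter of the block.

The proof is constructive. On a chain it returns a matrix product operator of bond dimension $(N/\varepsilon)^{o(1)}$ (Theorem 7). The fidelity with any matrix product state can then be computed to additive error $\varepsilon$, without further measurements. In the plane, the blocks in (1) would cost quasi-polynomial effort. We replace them by connected clusters of $O(\log(N/\varepsilon))$ spins. This gives polynomial-time tomography (Theorem 10) and certification (Corollary 11).

The main difficulty is that we cannot simply run the dynamics backwards. Inverse dissipative evolution resembles imaginary-time evolution, which in two dimensions can lose locality at a finite time [17]. We instead imitate a past change of the generator along a curve by a linear, generally unphysical, map applied at the end. For a curve of length $R$ this costs a factor $e^{CR}$, whereas influence travels a distance $R$ with weight only $R^{-cR}$. By itself this is not enough, because making the map more accurate also increases its norm. The key step is that its error is again an evolution, disturbed only near the curve, and can be removed at a second curve enclosing the first. With about $\log R$ nested curves, the error falls to $R^{-cR}$ while the norm stays $e^{CR}$.

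Several ingredients come from earlier work. Unphysical recovery maps appear in Refs. [7, 8, 18]. Layers of local maps that fix a state and jointly erase their input are due to Landau and Liu [4] and Kim, Kim and Ranard [5]. Refs. [10, 11] fit recovery maps by convex optimisation. Our Lemma 2 plays the role that quantum belief propagation [19] plays for Gibbs states, and is related to fixed-time cluster expansions [20]. The final resummation follows ideas used to construct thermal tensor networks [21].

In conclusion, locality and a fixed evolution time suffice for efficient tomography of Markovian simulators in one and two dimensions. The guarantee is asymptotic, with very large constants that grow rapidly with $t$. The estimate is a tensor network, which need not be exactly positive and is not a preparation circuit. The certificate assumes that the laboratory state is some quench state, and Section V shows that a promise is unavoidable. Three dimensions, and power-law couplings such as those of Ref. [1], are not covered.

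---

# Supplementary Material

## I. QUENCH MODEL AND MEASUREMENTS

### A. Quench states

Let $d\in\{1,2\}$. Each of $N$ sites of $\mathbb Z^d$ carries a spin with at most $q$ levels, and the remaining sites are empty. Distances and connectedness refer to the maximum norm. The $r$-neighbourhood of a set $K$ is $K^{+r}$. A *cube* is an interval or a square, and the *plaquette* $x$ is $x+\{0,1\}^d$.

A *quench* consists of a product state $\omega$ and a generator $L(s)=\sum_xL_x(s)$ for $0\le s\le t$. Each term has Lindblad form, acts on its plaquette, is piecewise continuous in $s$, and has diamond norm at most one. The evolution from time $s$ to time $s'$ is $E_{s',s}$, and the *quench state* is $\rho=E_{t,0}\omega$. Every bounded finite-range generator takes this form after grouping spins and rescaling time. The learner knows only the lattice and $t$.

The positive constants $C,c$ depend only on $t$ and $q$, and may change from line to line. The integer $R$ is always larger than a constant of this kind. In particular, $e^{CR}R^{-cR}$ can be rewritten as $R^{-cR}$. We tile the lattice by cubes of side $R$, called *cells*. The term $L_x$ belongs to the cell containing $x$.

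### B. Linear maps

All maps on operators are linear, and $\|\cdot\|$ is their diamond norm. A *kick* is an instantaneous map of norm at most one. It need not be positive or preserve the trace.

A map $T$ *ignores* a set $D$ if it factors through $\operatorname{tr}_D$. Equivalently, $T$ is unchanged if $D$ is first reset to a fixed product state. In this case $\|TZ\|_1\le\|T\|\,\|\operatorname{tr}_DZ\|_1$. A map that ignores two sets ignores their union.

### C. Measuring local reductions

On each copy, every spin is measured in an independent random basis from a fixed informationally complete set, such as the Pauli bases. The coefficients of a $j$-spin reduction in a product operator basis then have unbiased estimators bounded by $e^{Cj}$. By Hoeffding's inequality,

$$e^{Cj}\delta^{-2}\log(2M/p)\tag{2}$$

copies give unit-trace estimates of any $M$ such reductions, all within $\delta$ in trace norm, with probability at least $1-p$. Throughout, $0<\varepsilon,p\le1/2$.

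## II. LOCAL SURGERY ON A QUENCH STATE

This section shows that the history of a region can be replaced by a map applied at the final time (Proposition 3). Two lemmas come first.

### A. Splitting along a boundary

A set $O$ *cuts* a plaquette if the plaquette meets both $O$ and its complement. Let $\partial O$ be the sites of $O$ in cut plaquettes. A *driven operator* on $O$ is obtained by evolving $\omega_O$ under the terms inside $O$, with finitely many kicks on $\partial O$. Its trace norm is at most one.

**Lemma 1.** *Let the disjoint sets $O_1,\dots,O_n$ cut $m$ plaquettes in total. The output of a quench, possibly with kicks outside $\bigcup_iO_i$, has the form*

$$\int\xi_1\otimes\cdots\otimes\xi_n\otimes\zeta\;d\mu .$$

*Here $\xi_i$ is driven on $O_i$, $\|\zeta\|_1\le1$, and the complex measure $\mu$ has total variation at most $e^{Cm}$. The measure, the operators $\zeta$, and the kicks defining the $\xi_i$ do not depend on the terms inside the $O_i$.*

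*Proof.* Write each cut term as $Z\mapsto\sum c_{VV'}(s)VZV'$, where $V,V'$ run over a basis of products of single-site unitaries. Then $\sum|c_{VV'}(s)|\le C$, and each map $Z\mapsto VZV'$ is a product of single-site kicks. Expand the evolution as a Dyson series in the cut terms. Every integrand factorises as claimed, and the total weight is at most $\sum_k(Cmt)^k/k!$. ∎

### B. Changing the dynamics after the fact

**Lemma 2.** *Let the generators $L^0,L^1$ differ only on a set $F$ of at most $m$ plaquettes, and let $\Omega$ be the $r$-neighbourhood of their union. Let $k$ be an integer with $1\le m\le k\le c\,r\log r$. There are a trace-preserving map $X$ and maps $\Theta(s)$, all acting on $\Omega$, such that*

$$E^1_{t,0}-XE^0_{t,0}=\int_0^tE^1_{t,s}\,\Theta(s)\,E^0_{s,0}\,ds,\qquad\|X\|\le e^{Ck},\qquad\int_0^t\|\Theta(s)\|\,ds\le e^{-k}.\tag{3}$$

*The identity persists if both evolutions receive the same kicks outside $\Omega$.*

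*Proof.* Put $\mathrm{ad}_x(s)Y=L^1_x(s)Y-YL^0_x(s)$. A *word* is a sequence of plaquettes $x_1,\dots,x_n$ with times $s_1<\dots<s_n$. Its value is

$$\mathrm{ad}_{x_n}(s_n)\cdots\mathrm{ad}_{x_1}(s_1)\,\mathrm{id}.$$

This map acts on the union of the plaquettes and has norm at most $2^n$. We therefore give the word the weight $2^nds_1\cdots ds_n$. The value vanishes unless the word is *admissible*, meaning that each letter lies in $F$ or meets an earlier letter. After $n$ letters there are at most $m+9n$ admissible choices for the next one.

Divide $[0,t]$ into $J=\lceil100t\rceil$ intervals of length $\tau\le1/100$. Define recursively

$$M_j=m+9\sum_{i<j}n_i,\qquad n_j=k+2\sum_{i\le j}M_i+\lceil\log2J\rceil .$$

Since $J$ is constant, all these numbers up to $M_{J+1}$ are at most $Ck$. We *keep* an admissible word if it has fewer than $n_j$ letters in interval $j$, for every $j$, and all its plaquettes lie in the $(r-1)$-neighbourhood of $F$. Prefixes of kept words are kept.

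Let $X(s)$ be the sum and integral of the values of kept words with all times at most $s$, including the empty word. Set $X=X(t)$. The value of a nonempty word has traceless output, so $X$ preserves the trace. Moreover,

$$\dot X(s)=L^1(s)X(s)-X(s)L^0(s)-\Theta(s),$$

where $\Theta(s)$ collects the admissible one-letter extensions of kept words, made at time $s$, that are not kept. These act on $\Omega$. Differentiating $E^1_{t,s}X(s)E^0_{s,0}$ gives the identity in (3). Kicks outside $\Omega$ commute with $X(s)$ and do not affect this argument.

It remains to bound the weights. The ways of appending exactly $n$ letters in interval $j$ to a kept word from the earlier intervals have total weight at most

$$\frac{(2\tau)^n}{n!}\prod_{i=0}^{n-1}(M_j+9i)\le(18\tau)^n\binom{M_j+n-1}{n}\le2^{M_j}e^{-n}.$$

The sum over $n$ is at most $e^{2M_j}$, which proves $\|X\|\le e^{Ck}$. The extensions that reach $n_j$ letters in interval $j$ have weight at most $\exp(2\sum_{i\le j}M_i-n_j)\le e^{-k}/(2J)$.

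An extension that leaves the $(r-1)$-neighbourhood contains a subsequence of $r$ plaquettes that starts in $F$, with consecutive members meeting. There are at most $m9^r$ such sequences. Each other letter has at most $M_{J+1}$ choices, given its predecessors. These extensions therefore have weight at most

$$\sum_{n\ge r}\frac{(2t)^n}{n!}\binom nr\,m9^rM_{J+1}^{\,n-r}=m\,\frac{(18t)^r}{r!}\,e^{2tM_{J+1}} .$$

This is at most $e^{-k}/2$ when $1\le k\le c\,r\log r$ with $c$ small enough. ∎

We record a consequence of Lieb–Robinson type. Suppose the generators differ only in the terms of one cell $a$, and put $A=a^{+(R+1)}$. Change the terms one at a time, using $m=1$, $r=R$ and $\operatorname{tr}_AX=\operatorname{tr}_A$. This gives

$$\|\operatorname{tr}_AE^1_{t,0}-\operatorname{tr}_AE^0_{t,0}\|\le R^{-cR},\tag{4}$$

also in the presence of common kicks outside $A$.

### C. Suppressing the error with nested boundaries

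Fix a quench with output $\rho$. Let $\mathcal B(O)$ be the closed absolutely convex hull of the operators $\xi\otimes\zeta$, where $\xi$ is driven on $O$ and $\zeta$ is an operator on $O^c$ with $\|\zeta\|_1\le1$. Its elements have trace norm at most one, and kicks outside $O$ map it into itself.

**Proposition 3.** *Let $K$ be a cube of side at most $10^4R$, or the complement of such a cube. For every $Z\in\mathcal B(K^c)$ there is a map $T$ that acts on $K^{+R}$, ignores $K$, and satisfies*

$$\|T\|\le e^{CR},\qquad\|Z-T\rho\|_1\le R^{-cR}.$$

*Proof.* Set $r=\lceil C_3R/\log R\rceil$, with $C_3$ chosen below. Put $g=r+3$, $K_i=K^{+ig}$ and $O_i=K_i^c$, for $ig\le R$. Each $O_i$ cuts at most $CR$ plaquettes, because $d\le2$.

We first prove the following step. For $Z\in\mathcal B(O_i)$ there is a map $T$ on $K_{i+2}$ that ignores $K_i$ and satisfies

$$\|T\|\le e^{CR},\qquad Z-T\rho\in e^{-R}\,\mathcal B(O_{i+2}).\tag{5}$$

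The operators $Z$ with this property form a compact absolutely convex set. We may therefore assume $Z=\xi\otimes\zeta$.

Let $F$ be the plaquettes cut by $O_{i+1}$. Their $r$-neighbourhood $\Omega$ lies in $O_i$ and avoids both $\partial O_i$ and $O_{i+2}$. Deleting the terms in $F$ from the quench turns $\rho$ into a product of states $\rho'\otimes\rho''$, with $\rho'$ on $O_{i+1}$. Deleting them from the evolution that defines $\xi$ turns $\xi$ into $\rho'\otimes\xi'$, with the same $\rho'$ and $\|\xi'\|_1\le1$.

Apply Lemma 2 twice. With parameter $k$ it gives a map $G$ that restores the terms of $F$ in $\xi$. With parameter $k'$ it gives a map $G'$ that deletes them from $\rho$. Each remainder in (3) is an integral of evolutions that agree with the quench inside $O_{i+2}$ and are kicked only outside it. One of these kicks is $\Theta(s)/\|\Theta(s)\|$. Lemma 1 therefore gives

$$Z-G(\rho'\otimes\xi'\otimes\zeta)\in e^{C_0R-k}\,\mathcal B(O_{i+2}),\qquad\rho'\otimes\rho''-G'\rho\in e^{C_0R-k'}\,\mathcal B(O_{i+2}).$$

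Let $P$ be the kick that traces out $K_{i+1}$ and inserts $\xi'\otimes\zeta$. Put $T=GPG'$. It acts on $K_{i+2}$, and it ignores $K_i$ because $G'$ does not act there. Also,

$$Z-T\rho=\big[Z-G(\rho'\otimes\xi'\otimes\zeta)\big]+GP\big[\rho'\otimes\rho''-G'\rho\big],$$

which lies in $(e^{C_0R-k}+e^{Ck+C_0R-k'})\,\mathcal B(O_{i+2})$. Choose $k=C_1R$ and then $k'=C_2R$, both at least $|F|$, so that this coefficient is at most $e^{-R}$. Finally choose $C_3$ so that Lemma 2 applies to $k$ and $k'$. This proves (5).

Now apply (5) to $Z$, then to $e^R$ times the remainder, and so on. There is room for $n=\lfloor R/(2g)\rfloor\ge c\log R$ steps. The resulting maps $T_0,\dots,T_{n-1}$ all ignore $K$. Their weighted sum $T=\sum_je^{-jR}T_j$ has norm at most $2e^{CR}$ and satisfies $\|Z-T\rho\|_1\le e^{-nR}$. ∎

## III. LOCAL REDUCTIONS DETERMINE THE STATE

We use Proposition 3 in two ways. For the complement of a cube, it shows that errors can be tested locally. For a cube, it provides the maps from which the state is rebuilt.

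### A. Local errors multiply

**Lemma 4.** *Let $h_i$ act on a cube $A_i$, where the cubes $B_i=A_i^{+R}$ are disjoint and have side at most $10^4R$. Let $\rho,\rho'$ be quench states whose initial states and terms agree inside every $B_i$. Then*

$$\|h_1\cdots h_n\rho'\|_1\le\prod_i\Big(e^{CR}\|h_i\rho_{B_i}\|_1+R^{-cR}\|h_i\|\Big).$$

*Proof.* By Lemma 1 the left side is at most $\prod_ie^{CR}\sup_\xi\|h_i\xi\|_1$, with $\xi$ driven on $B_i$. The driven operators are the same for both quenches. Apply Proposition 3 to $\rho$, with $K=B_i^c$ and $Z=\xi\otimes\omega_K$. The resulting $T$ acts outside $A_i$, so it commutes with $h_i$. Since it ignores $K$,

$$\|h_i\xi\|_1\le\|Th_i\rho\|_1+R^{-cR}\|h_i\|\le e^{CR}\|h_i\rho_{B_i}\|_1+R^{-cR}\|h_i\|.\qquad∎$$

### B. Erasing maps

Put $w=250R$. For $j=1,2,3$, let $\Gamma_j$ be the set of sites with some coordinate congruent to $7wj$ modulo $21w$. Its complement consists of cubes of side $21w-1$, which we call the *patches of layer $j$*. We omit patches without spins, so at most $3N$ patches remain. The *box* of a patch $A$ is $B_A=A^{+R}$. Define

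$$D_0=\mathbb Z^d,\qquad D_j=\bigcap_{i\le j}\Gamma_i^{+jw}.$$

One coordinate can be within $3w$ of only one of the three residue classes. As there are at most two coordinates, $D_3$ is empty.

A map $Q$ on a patch $A$ of layer $j$ is *erasing* if $\operatorname{tr}_{A\cap D_j}Q$ ignores $A\cap D_{j-1}$. This is a linear condition on $Q$.

**Lemma 5.** *For every quench state $\rho$ and every patch $A$, there is an erasing map $Q$ on $A$ with $\|Q\|\le e^{CR}$ and $\|Q\rho-\rho\|_1\le R^{-cR}$.*

*Proof.* First let $\rho',\rho''$ come from quenches that differ only in the terms of one cell $a$. Put $K=a^{+1}$ and $H=K^{+R}$. Lemma 1 gives $\rho''\in e^{CR}\mathcal B(K^c)$, and this set is the same for both quenches. Proposition 3 then gives a map $T_0$ on $H$ with $\|T_0\|\le e^{CR}$ and $\|T_0\rho'-\rho''\|_1\le R^{-cR}$. The map

$$T=T_0+\omega_H\otimes(\operatorname{tr}_H-\operatorname{tr}_HT_0)$$

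preserves the trace, and by (4) it obeys bounds of the same form. We call it a *switch*.

Let $A$ be in layer $j$, and consider the cells $a$ with $a^{+2R}\subset A$. Their number is bounded independently of $R$. Colour them by their cell coordinates modulo 5. Let $V$ be a product of switches that turns off the terms of these cells, one colour after another. Let $V'$ be a product that turns them on again. Each is a circuit of depth at most 25, with gates of diameter less than $5R$.

After the terms are turned off, no term touches $A^\circ=A\setminus\Gamma_j^{+4R}$. Hence the map $P$ that resets $A^\circ$ to $\omega_{A^\circ}$ fixes the intermediate quench state. Set $Q=V'PV$. Telescoping over the bounded number of switches gives both estimates.

To see that $Q$ is erasing, we follow a set of marked sites through the circuit. The invariant is that the circuit so far, followed by the trace over the marked sites, ignores $A\cap D_{j-1}$. Initially we mark $A\cap D_{j-1}$. A trace-preserving gate that meets a marked site marks its whole support. The reset unmarks $A^\circ$. At the end, the marked sites lie in

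$$D_{j-1}^{+250R}\cap\Gamma_j^{+129R}\subset D_j.\qquad∎$$

### C. Reconstruction from blocks

Suppose each $\rho_{B_A}$ has an estimate $\hat\rho_{B_A}$ with error at most $\delta$. For each patch, consider the erasing maps that obey the norm bound of Lemma 5. Choose among them a map $Q_A$ that minimises $\|(Q_A-\mathrm{id})\hat\rho_{B_A}\|_1$ to within $R^{-R}$. This is a semidefinite program [22] of size $e^{O(R^d)}$. By Lemma 5, the maps $h_A=\mathrm{id}-Q_A$ satisfy

$$\|h_A\|\le e^{CR},\qquad\|h_A\rho_{B_A}\|_1\le e^{CR}\delta+R^{-cR}.\tag{6}$$

In all products over patches, layer 1 acts first and layer 3 acts last. Let $\Phi$ be the product of all $Q_A$. For a set $S$ of patches, let $h_S$ be the product of the $h_A$ with $A\in S$.

**Lemma 6.**

*(a) Consider a product with one map on each patch. If that map is $Q_A$ for every patch within distance $42w$ of a site $x$, the product ignores $x$.*

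*(b) We have $\|\Phi\rho-\rho\|_1\le(1+\theta)^{3N}-1$, where $\theta=e^{CR}\delta+R^{-cR}$.*

*(c) If $\delta\le R^{-R}$, then $\|h_S\rho'\|_1\le R^{-cR|S|}$ whenever the quenches defining $\rho'$ and $\rho$ agree inside the boxes of $S$.*

*Proof.* (a) Put $M_0=\{x\}$. To form $M_j$, add to $M_{j-1}$ the patches of layer $j$ that meet it, and intersect with $D_j$. All patches used are within $42w$ of $x$, so their maps are erasing. Also $M_{j-1}\subset D_{j-1}$ and $D_{j-1}\cap\Gamma_j\subset D_j$. Hence layer $j$, followed by $\operatorname{tr}_{M_j}$, ignores $M_{j-1}$. Since $M_3$ is empty, the claim follows.

(b, c) Split each layer by the parities of the patch coordinates. This gives at most twelve classes, each with disjoint boxes. Order them consistently with the layers. Call $A\in S$ *leading* if its box meets the box of no member of $S$ in an earlier class. The leading patches have disjoint boxes, and their factors in $h_S$ can be moved to act first.

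Every member of $S$ is joined to a leading patch by a chain of at most eleven box intersections. Let the constant $\nu$ bound the number of patches reachable from one patch in this way. If $S_0$ is the set of leading patches, then $|S|\le\nu|S_0|$.

Apply Lemma 4 and (6) to the leading factors, and bound each other factor by its norm. This gives

$$\|h_S\rho'\|_1\le\big[e^{C\nu R}(e^{CR}\delta+R^{-cR})\big]^{|S_0|},$$

which proves (c). At most $2^{\nu|S_0|}$ sets $S$ have a given leading set. Summing over nonempty $S_0$ in $\Phi=\sum_S(-1)^{|S|}h_S$ proves (b), after adjusting the constants. ∎

**Theorem 7.** *Any two quench states in one or two dimensions satisfy (1) for all $\ell\ge C$.*

*On a chain, $(N/\varepsilon)^{2+o(1)}\log(1/p)$ copies and polynomial time suffice to find a matrix product operator $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\varepsilon$, with probability at least $1-p$. Its bond dimension is $(N/\varepsilon)^{o(1)}$.*

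*Proof.* By Lemma 6(a), $\Phi$ sends every state to the same operator $\hat\rho$. By Lemma 6(b), $\|\hat\rho-\rho\|_1\le6N\theta$ whenever $3N\theta\le1$.

For (1), take $R=\lfloor\ell/10^4\rfloor$ and use the reductions of $\sigma$ as estimates. They are within $\delta_\ell$ of the reductions of both states. The same $\hat\rho$ is thus close to both, and $\|\rho-\sigma\|_1\le12N\theta$. This bound holds trivially when $3N\theta>1$.

On a chain, take $R$ to be a sufficiently large multiple of $\log(N/\varepsilon)/\log\log(N/\varepsilon)$, and take $\delta=e^{-CR}\varepsilon/N$. Then $6N\theta\le\varepsilon$ and $e^{CR}=(N/\varepsilon)^{o(1)}$. The number of copies follows from (2). We obtain $\hat\rho$ by applying $\Phi$ to the maximally mixed state. Three layers of maps on $O(R)$ sites produce bond dimension $e^{O(R)}$. ∎

## IV. CERTIFIED TOMOGRAPHY IS EFFICIENT IN TWO DIMENSIONS

### A. Summary of the argument

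We now hold $R$ at a large constant and fit the maps $Q_A$ with $\delta\le R^{-R}$. The operator $\Phi\rho$ is then no longer globally accurate, so we retain the corrections to it.

Let $\Psi_S$ be the product over all patches with the factor $h_A$ for $A\in S$ and $Q_A$ otherwise. Then

$$\rho=\sum_S\Psi_S\rho.\tag{7}$$

Each term depends only on the reduction of $\rho$ near $S$. We express these reductions through connected correlations, show that large connected clusters contribute little, and measure the small ones.

Two sets of cells *touch* if their distance is at most one. For a set of cells $U$, the number of its cells is $|U|$. We use the standard bound that at most $(8e)^j\le e^{4j}$ connected sets of $j$ cells contain a given cell.

### B. An algebra of local reductions

Let $\bar S$ be the union of the cells within distance $50w$ of a patch in $S$. By Lemma 6(a), $\Psi_S$ ignores the complement of $\bar S$. Call $S$ and $S'$ *separated* if $\bar S\cap\bar S'=\emptyset$.

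Let $S^\downarrow$ consist of $S$ and all patches that lead to a member of $S$ through overlapping patches in strictly increasing layers. Their boxes lie in $\bar S$. Let $\Psi^\downarrow_S$ be the product of the factors of $\Psi_S$ on these patches. These factors can be moved to act first in $\Psi_S$.

Consider families $v=(v_S)$, where $v_S$ is an operator on $\bar S$ and $v_\emptyset$ is a number. Define

$$(vv')_S=\sum_{\substack{S_1\cup S_2=S\\ S_1,S_2\text{ separated}}}v_{S_1}\otimes v'_{S_2},\qquad|v|=\sum_S\lambda^{|S|}\,\|\Psi_S^\downarrow v_S\|_1 ,$$

with $\lambda=e^{CR}$ fixed by the next lemma. This is a commutative unital algebra. The seminorm is submultiplicative, because $\Psi^\downarrow_{S\cup S'}=\Psi^\downarrow_S\otimes\Psi^\downarrow_{S'}$ for separated sets. Elements with $v_\emptyset=0$ are nilpotent. We also write $v_S$ for the family whose only nonzero entry is $v_S$.

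Let $W_S=\rho_{\bar S}$, and define

$$\mathcal R(v)=\sum_S\Psi_S(v_S\otimes\pi),$$

where $\pi$ is the maximally mixed state of the remaining spins. Equation (7) says that $\mathcal R(W)=\rho$.

**Lemma 8.** *For a suitable $\lambda=e^{CR}$, every family $v$ satisfies $\|\mathcal R(Wv)\|_1\le|v|$.*

*Proof.* It suffices to consider one entry $v_S$. By Lemma 6(a),

$$\mathcal R(Wv_S)=\sum_{S'\text{ separated from }S}\Psi_{S\cup S'}\big(v_S\otimes\operatorname{tr}_{\bar S}\rho\big).$$

On each patch separated from $S$, the sum produces $Q_A+h_A=\mathrm{id}$. What remains is $\Psi_S^\downarrow$, followed by at most $C|S|$ maps $Q_A$. The trace norm is therefore at most $e^{CR|S|}\|\Psi^\downarrow_Sv_S\|_1$. ∎

### C. Decay of connected correlations

We use the following form of the Kotecký–Preiss theorem ([23]; [24], Theorem 5.4). Take a finite set of polymers $\gamma$, with sizes $|\gamma|>0$ and a reflexive symmetric incompatibility relation. As formal power series,

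$$\log\sum_{\text{compatible families}}\ \prod_\gamma z_\gamma=\sum_{k\ge1}\sum_{\gamma_1,\dots,\gamma_k}\varphi(\gamma_1,\dots,\gamma_k)\prod_iz_{\gamma_i}.$$

The coefficient $\varphi$ is symmetric, and it vanishes unless the incompatibility graph of its arguments is connected. Suppose $z_\gamma\ge0$ and $\sum_{\gamma\text{ incompatible with }\gamma'}z_\gamma e^{|\gamma|}\le|\gamma'|$ for all $\gamma'$. Then, for every $\gamma_1$,

$$\sum_{k\ge1}k\sum_{\gamma_2,\dots,\gamma_k}|\varphi(\gamma_1,\dots,\gamma_k)|\prod_{i\ge2}z_{\gamma_i}\le e^{|\gamma_1|}.\tag{8}$$

Put $\kappa=\log W$, which is a finite series. For nonempty $S$, let $\langle S\rangle$ be a smallest connected set of cells containing $\bar S$, with ties broken by a fixed rule. Let $\tau(S)$ be its number of cells.

**Lemma 9.** *If $R$ is a sufficiently large constant, then for every cell $a$,*

$$\sum_{S:\,a\in\langle S\rangle}e^{15\tau(S)}|\kappa_S|\le1.\tag{9}$$

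*Proof.* For a set of cells $Z$, let $\rho^{[Z]}$ be the quench state obtained by retaining only the terms of those cells. Put $\tilde S=\bar S^{+3R}$. For a set $Y$ of cells outside $\tilde S$, define

$$W_{S,Y}=\sum_{Y'\subset Y}(-1)^{|Y\setminus Y'|}\big(\rho^{[\tilde S\cup Y']}\big)_{\bar S}.\tag{10}$$

Only finitely many of these are nonzero, and $W_S=\sum_YW_{S,Y}$.

Terms of cells that do not touch act on disjoint sites. Hence (10) factorises over the connected components of $\tilde S\cup Y$. A component containing no patch of $S$ contributes an alternating sum of ones, which is zero.

Call $\gamma=(S,Y)$ a *polymer* if $S\ne\emptyset$ and its footprint $\tilde S\cup Y$ is connected. Let $|\gamma|\le C|S|+|Y|$ be the number of cells in the footprint. Two polymers are incompatible if their footprints touch. Regarding $W_\gamma=W_{S,Y}$ as an entry at $S$, we have shown that

$$W=\sum_{\text{compatible families}}\ \prod_\gamma W_\gamma .$$

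We bound $W_\gamma$ in two ways. First, expand $Q_A=\mathrm{id}-h_A$ to obtain $\Psi_S^\downarrow=\sum_{S\subset S'\subset S^\downarrow}\pm h_{S'}$. Every quench in (10) agrees with the original one inside the boxes of $S^\downarrow$. Since $|S^\downarrow|\le C|S|$, Lemma 6(c) gives

$$\|\Psi_S^\downarrow W_{S,Y}\|_1\le2^{|Y|}R^{-cR|S|}.\tag{11}$$

Second, choose $Y_0\subset Y$ with $|Y_0|\ge|Y|/49$ whose cells have equal coordinates modulo 7. The cubes $a^{+3R}$ with $a\in Y_0$ are disjoint and avoid $\bar S$. Fix $Y'\setminus Y_0$ in (10), and apply Lemma 1 to these cubes. The measure does not depend on which cells of $Y_0$ are retained. The alternating sum over those cells therefore gives one factor $\operatorname{tr}(\xi_a^{\rm on}-\xi_a^{\rm off})$ for each cube. The two driven operators have the same kicks, so (4) bounds this factor by $R^{-cR}$. Hence

$$\|W_{S,Y}\|_1\le2^{|Y|}\big(e^{CR}R^{-cR}\big)^{|Y|/49}\le R^{-cR|Y|}.\tag{12}$$

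Combine (12) with $\|\Psi^\downarrow_S\|\le e^{CR|S|}$, and take the geometric mean with (11). The result is $|W_\gamma|\le R^{-cR|\gamma|}$.

A footprint of $j$ cells contains at most $3j$ patches. Thus at most $8^je^{4j}$ polymers of size $j$ contain a given cell. Set $z_\gamma=|W_\gamma|e^{18|\gamma|}$, and choose $R$ so that $\sum_{\gamma\ni a}z_\gamma e^{|\gamma|}\le1/9$ for every cell $a$. Then (8) applies.

A cluster of polymers contributing to $\kappa_S$ has a connected total footprint containing $\bar S$. Its total size is therefore at least $\tau(S)$. By (8), for every cell $b$,

$$\sum_{S:\,b\in\bar S}e^{18\tau(S)}|\kappa_S|\le1.$$

If $a\in\langle S\rangle$, then $\bar S$ has a cell within $\tau(S)$ cells of $a$. The left side of (9) is thus at most $\sum_{\tau\ge1}(2\tau+1)^2e^{-3\tau}<1$. ∎

### D. Reconstruction and certification

From here on $R$ is fixed and absorbed into the constants.

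**Theorem 10.** *Let $\rho$ be a quench state in one or two dimensions. Suppose unit-trace estimates are given for its reductions to all connected sets of at most $C\log(N/\varepsilon)$ sites, each with error at most $(\varepsilon/N)^{C'}$. Here $C$ and then $C'$ are suitable constants. A deterministic algorithm computes a tensor network operator $\hat\rho$ on the lattice with*

$$\|\hat\rho-\rho\|_1\le\varepsilon .$$

*Its running time and the bond dimension are polynomial in $N/\varepsilon$. With probability at least $1-p$, the estimates are obtained from $\mathrm{poly}(N/\varepsilon)\log(1/p)$ copies by non-adaptive single-spin measurements.*

*Proof.* The estimates include those needed to fit the $Q_A$. Since $\kappa_S^2=0$, we have $W=\prod_{S\ne\emptyset}(1+\kappa_S)$. Expand this product, and group the factors by the connected components of $\bigcup\langle S\rangle$. This gives

$$W=\sum_{\mathcal U}\prod_{U\in\mathcal U}u(U),\qquad u(U)=\sum_{U'\subset U}(-1)^{|U\setminus U'|}\prod_{\langle S\rangle\subset U'}(1+\kappa_S).\tag{13}$$

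Here $\mathcal U$ runs over families of nonempty connected sets of cells that pairwise do not touch. The element $u(U)$ is the sum of those products $\prod\kappa_S$ for which $\bigcup\langle S\rangle=U$. By (9),

$$|u(U)|\le e^{-15|U|}\exp\Big(\sum_{\langle S\rangle\subset U}e^{15\tau(S)}|\kappa_S|\Big)\le e^{-14|U|}.\tag{14}$$

*The estimate.* The entry $\kappa_S$ depends only on $\rho_{\bar S}$, so $u(U)$ is an explicit function of $\rho_U$. Let $n=\lceil\log(4N/\varepsilon)\rceil$. For $|U|\le n$, let $\hat u(U)$ be the same function of the estimate $\hat\rho_U$. For larger $U$, set $\hat u(U)=0$. Define

$$V=\sum_{\mathcal U}\prod_{U\in\mathcal U}\hat u(U),\qquad\hat\rho=\mathcal R(V).$$

*Error in one cluster.* Let $|U|\le n$, and let $\delta$ bound the errors of the estimates. Work in the quotient algebra that retains only entries with $\bar S\subset U$. There, (9) gives $|\kappa|\le|U|$ and hence $|W^{-1}|\le e^{|U|}$.

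The family $\hat W$ of reductions of $\hat\rho_U$ satisfies $|\hat W-W|\le e^{Cn}\delta$. Its logarithm $\hat\kappa$ obeys

$$\hat\kappa-\kappa=\log\big(1+W^{-1}(\hat W-W)\big).$$

Thus $|\hat\kappa-\kappa|\le e^{Cn}\delta$, provided this quantity is small. By (13), the difference $\Delta(U)=\hat u(U)-u(U)$ satisfies

$$|\Delta(U)|\le2^ne^{n}\big(e^{|\hat\kappa-\kappa|}-1\big)\le e^{Cn}\delta.\tag{15}$$

*Global error.* Insert $\hat u=u+\Delta$ in $V$, and fix the family $\mathcal U$ of sets that carry a factor $\Delta$. The remaining factors sum to the product of $1+\kappa_S$ over all $S$ for which $\langle S\rangle$ touches no member of $\mathcal U$. As $(1+\kappa_S)^{-1}=1-\kappa_S$, we obtain

$$V-W=W\sum_{\mathcal U\ne\emptyset}\ \prod_{U\in\mathcal U}\Delta(U)\prod_{\langle S\rangle\text{ touches }\mathcal U}(1-\kappa_S).$$

By (9), the last product has seminorm at most $\prod_{U\in\mathcal U}e^{9|U|}$. Lemma 8 now gives

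$$\|\hat\rho-\rho\|_1\le\exp\Big(\sum_Ue^{9|U|}|\Delta(U)|\Big)-1 .$$

Only sets containing a spin contribute, and at most $Ne^{4j}$ of these have $j$ cells. By (14) and (15), the exponent is at most $Ne^{-n}+Ne^{Cn}\delta$. This is at most $\varepsilon/2$ for $\delta\le(\varepsilon/N)^{C'}$, which proves the error bound.

*Resources.* There are $Ne^{O(n)}$ sets $U$ to process, and each quotient algebra has dimension $e^{O(n)}$. The sets $\langle S\rangle$ are found by enumeration. Hence all $\hat u(U)$ are computed in polynomial time.

To form the tensor network, expand each entry $\hat u(U)_S$ in a product operator basis. A label records $U$, $S$ and the basis element. Copy this label along the bonds inside $U^{+1}$, and attach the coefficient to one site. Empty sites may carry tensors without a physical index. Only $e^{O(n)}$ labels can occur at a site.

The condition that different sets do not touch is local. So is the choice between $h_A$ and $Q_A$, which is read from the label. The three layers of maps multiply the bond dimension by a constant, so it remains $e^{O(n)}$. The number of copies follows from (2). ∎

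**Corollary 11.** *There is a threshold $\delta=(\varepsilon/N)^{O(1)}$ with the following property. If two quench states agree to within $\delta$ on all connected sets of at most $C\log(N/\varepsilon)$ sites, they agree to within $\varepsilon$ globally.*

*Let a model quench be given, with output $\sigma$ and a generator that is constant on each of polynomially many time intervals. There is a polynomial-time test on copies of an unknown quench state $\rho$, using non-adaptive single-spin measurements. With probability at least $1-p$, it accepts if $\|\rho-\sigma\|_1\le\delta/4$ and rejects if $\|\rho-\sigma\|_1>\varepsilon$.*

*Proof.* Run Theorem 10 with accuracy $\varepsilon/2$ on the exact reductions of one state. They are valid estimates for both states, so the output is within $\varepsilon/2$ of both.

For the test, obtain both sets of reductions to within $\delta/8$, and accept if they agree to within $\delta/2$. It remains to compute the reductions of the model. Use (10) with $\bar S$ replaced by a connected set of cells $U$. The proof of (12) is unchanged, and a term vanishes unless $U^{+3R}\cup Y$ is connected. At most $e^{C|U|+4j}$ such terms have $|Y|=j$. We may thus truncate at $|Y|=O(\log(N/\varepsilon))$. This leaves polynomially many evolutions, each on $O(\log(N/\varepsilon))$ spins. ∎

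## V. SCOPE OF THE RESULTS

### A. A quench state with long-range conditional correlations

The following standard example [14, 15] shows directly that the theorems reach beyond approximate Markov states. Start with $|0\rangle^{\otimes N}$ on a square, and flip each nearest-neighbour pair at rate $1/4$. Equivalently, open each edge with probability $1-e^{-t/2}$, and flip each open pair with probability $1/2$.

Let $A$ be the central spin, $B$ a surrounding ring of any width, and $B'$ the spins surrounding that ring. The total parity is even, so $H(A|BB')=0$. If an open path joins $A$ to $B'$, flipping along the path preserves the distribution given the open edges. It changes $A$ and leaves $B$ fixed, so $A$ is then uniform given $B$. Therefore, in bits,

$$I(A:B'|B)=H(A|B)\ge\Pr(\text{an open path joins }A\text{ to }B').$$

The bond percolation threshold of the square lattice is $1/2$ [25]. For $t>2\log2$, the right side is bounded below independently of the width of $B$. Theorem 10 and Corollary 11 nevertheless apply at every fixed $t$.

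### B. The need for a promise

The maximally mixed state is a quench state. Certifying it against arbitrary states to constant accuracy requires $\Omega(2^N)$ copies, even with collective measurements [26]. No efficient certificate for all quench states can therefore be sound against every laboratory state.

The restriction on time is also needed. On a chain, the pair-flip dynamics above converges to the uniform mixture of even strings. This mixture has the same reductions as the maximally mixed state on every proper subset of spins, yet the two differ by one in trace norm. Hence (1) cannot hold with constants independent of $t$.
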